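\documentclass{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Limits of Greedy Actuator Placement in Random Normal Systems with Weakly Overlapping Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log determinant of the controllability Gramian is submodular, and experiments on random systems suggest that greedy actuator placement is far better than its worst-case guarantee. We determine how good it can be for stable normal systems with a Haar distributed modal basis. The number $k\ge2$ of actuated nodes is fixed, the dimension $n$ grows, and the poles have multiplicity at most $k$ and form many weakly overlapping bands. With high probability every greedy rule, whichever spectral metric it uses, attains only a fraction $\exp(-\Theta(\sqrt{n\log n}))$ of the optimal reachable volume. Its improvement of the log determinant over the median placement is asymptotically at most an explicit fraction of the optimal improvement. This fraction does not depend on the poles and tends to $2\sqrt2/3$ as $k$ grows. For a family of lightly damped oscillators the standard greedy algorithm attains this limit. If their poles are repeated $k$ times, the best attainable fraction decays like $\pi/(2\sqrt{\log k})$.
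\end{abstract}

\section{Introduction}
The choice of actuator locations in a large dynamical network determines which states can be reached with limited energy. Cortesi, Summers and Lygeros \cite{csl,scl} showed that the log determinant of the controllability Gramian, which measures the volume of these states, is a submodular set function. After normalization by a controllable base configuration, the greedy algorithm therefore achieves a fraction $1-1/e$ of the optimum \cite{nwf}. Their analogous claim for the trace of the inverse Gramian was later disproved \cite{olshevsky}. Further worst-case guarantees appear in \cite{tzoumas,sk}.

An experiment in \cite{csl} suggests that much more is true for typical systems. With 7 actuators in a random system of 25 states, the greedy placement scored about 98\% of the optimum and beat 99.93\% of all placements, although it reached only 68.1\% of the optimal volume. One may hope that greedy placement, perhaps with a better metric, becomes optimal as a random system grows. We show that it does not.

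We consider random normal systems whose poles satisfy a weak overlap condition (Assumption~\ref{as}), with $k$ fixed and $n\to\infty$. The \emph{gain} of a placement is, asymptotically, its improvement of the log determinant over the median placement, divided by that of the best placement. Our main results, which hold with high probability, are the following.
\begin{enumerate}
\item Every greedy rule that adds one actuator at a time has gain at most
\[\frac1k\sum_{j=1}^k\sqrt{\frac{2j+1}{k+2}}+o(1).\]
The constant is below one for all $k\ge2$ and tends to $2\sqrt2/3\approx0.943$. Adding $o(k)$ actuators at a time leads to the same limit.
\item The algorithm of \cite{csl} attains this limit for lightly damped oscillators with simple, equally spaced frequencies.
\item If these frequencies are repeated $k$ times, the best gain of a one-at-a-time rule is asymptotic to $\pi/(2\sqrt{\log k})$.
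\end{enumerate}

The closest earlier work concerns large-average submatrices of a matrix with independent Gaussian entries. The optimum was found in \cite{bdn}. Gamarnik and Li \cite{gl} reached a fraction $2\sqrt2/3$ of it by a greedy search in disjoint groups, a device that we borrow. Bhamidi, Gamarnik and Gong \cite{bgg} proved this fraction optimal among online algorithms and asked about dependent entries. Sums of square roots of variance increments, as in Theorem~\ref{th:greedy}, are familiar from random energy models \cite{am}. Average-case limits of the greedy algorithm for maximum coverage are given in \cite{bcs}.

We know of no such result for Gramian metrics. Here all values depend on one orthogonal matrix, actuators interact at every order, and the Gramian can be extremely ill conditioned. The main new observation is that the symmetries of the log determinant remove all its Hermite components of degree below four. This makes $2\sqrt2/3$ a ceiling for a whole class of spectra.

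Section~II describes the systems and the greedy rules. Section~III determines the optimal value and proves the ceiling. Section~IV works out the two examples.

\section{Reachable Volume in Random Systems}
\subsection{System Dynamics}
A \emph{placement} is a set $S\subseteq\{1,\dots,n\}$ of size $k$. It defines the system
\[\dot x(t)=Ax(t)+B_Su(t),\qquad B_S=[e_s]_{s\in S},\]
with infinite-horizon controllability Gramian $W_S$. We maximize $f(S)=\log\det W_S$. The volume reachable with unit energy is proportional to $e^{f(S)/2}$.

We take $A=U^T\Lambda U$, where $U$ is Haar distributed on the orthogonal group. The matrix $\Lambda$ is deterministic, stable and normal, in real block diagonal form, with poles $\lambda_1,\dots,\lambda_n$. A \emph{mode} $\mu$ is the set of all $d_\mu$ coordinates belonging to one real pole or one conjugate pair. Let $U_S$ consist of the columns of $U$ indexed by $S$. Then $W_S=U^TW(U_S)U$, where
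\[W(B)=\int_0^\infty e^{\Lambda t}BB^Te^{\Lambda^Tt}\,dt.\]

Diagonalize $\Lambda$ by a unitary change of basis within each block. In this basis, let $h_I(B)$ be the log determinant of the principal submatrix of $W(B)$ indexed by $I$. Write $h=h_{\{1,\dots,n\}}$, so that $f(S)=h(U_S)$. If $I$ is a union of modes, $e^{h_I}$ is a polynomial in the rows $I$ of $B$, and
\begin{equation}\label{eq:sym}
h_I(\Phi BR)=h_I(B)+2\log|\det\Phi|
\end{equation}
whenever $R$ is orthogonal and $\Phi$ commutes with $\Lambda$ and is the identity outside $I$.

\subsection{Overlap of Poles}
The overlap of two poles is
\[\gamma_{ij}=\log\left|\frac{\lambda_i+\bar\lambda_j}{\lambda_i-\lambda_j}\right|^2
\le\frac{4\,\mathrm{Re}\,\lambda_i\;\mathrm{Re}\,\lambda_j}{|\lambda_i-\lambda_j|^2}.\]
The following is assumed throughout Section~III.

\begin{assumption}\label{as}
The budget $k$ is fixed, $n\to\infty$, and every pole has multiplicity at most $k$. The modes are grouped into \emph{bands} $b$ of dimensions $n_b$ such that
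\[\max_b n_b=o(n/\log n),\qquad\sum_{i=1}^n\min\{1,\gamma_i\}=o(n),\]
where $\gamma_i$ is the sum of $\gamma_{ij}$ over all $j$ outside the band of $i$.
\end{assumption}

By the Hautus test, the multiplicity bound is necessary for controllability and gives $W(B)\succ0$ for almost every $B\in\mathbb R^{n\times k}$. Nothing else is required within a band.

For example, suppose the poles are $-\zeta_l\pm\mathrm i\omega_l$, with positive frequencies at least one apart and $0<\zeta_l\le\zeta=o(\sqrt{n/\log n})$. This includes equally spaced frequencies with any fixed damping. Form bands of $\ell$ to $2\ell$ consecutive frequencies, where $1+\zeta^2\ll\ell\ll n/\log n$. A pole $d$ positions from the nearest other band has $\gamma_i=O(\zeta^2/d)$, so the assumption holds.

\subsection{Greedy Rules}
\begin{definition}
Let $r$ divide $k$. A \emph{greedy rule with batch size $r$} builds a list of nodes in $k/r$ rounds. In round $i$ it appends to the current list $S$ the $r$-tuple $T$ of distinct unused nodes that maximizes a score $\phi_i(U_S,U_T)$. The scores are arbitrary measurable functions and may depend on $n$ and $\Lambda$. Vector scores are compared lexicographically, and ties are broken in a fixed order.
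\end{definition}

Any function of the spectrum of $W_{S\cup T}$ is a valid score. The definition thus covers all metrics in \cite{csl} that depend only on this spectrum, their regularized versions, and the two-stage algorithm used there.

We write $\theta=\sqrt{n\log n}$, $\delta=\sqrt{(\log n)/n}$ and $\|X\|_2^2=\E X^2$. Constants $c,C>0$ may depend on $k$ and other fixed parameters, but not on $n$ or the band. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. It holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-\beta})$ for every $\beta$. We write $X\approx Y$ if, for every $\epsilon>0$, $|X-Y|\le\epsilon\theta$ w.o.p. Our estimates are uniform over tuples of at most $k$ nodes, so those that hold w.o.p.\ hold for all such tuples at once.

\section{Optimal and Greedy Actuator Placement}
We first study the log determinant for Gaussian input columns. We then transfer the results to the random system, first for the best placement and then for greedy ones.

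\subsection{Gaussian Basics}
Let $G=[g_1,\dots,g_k]$ be a standard Gaussian $n\times k$ matrix, with rows $G_b$ in band $b$ and $G_\mu$ in mode $\mu$. Define
\[F_b=h_b(G)-\|G_b\|_F^2/k-\text{const},\qquad F=\sum_bF_b,\]
with the constants chosen so that $\E F_b=0$. Put
\[M_j=\E[F\mid g_1,\dots,g_j],\qquad v_j=\|M_j\|_2^2.\]

\begin{lemma}\label{lem:basic}
We have $cn\le v_k\le Cn$. For $j\le k$, the function $H=\E[F_b\mid g_1,\dots,g_j]$ has the following properties.

(a) $\E\exp(c|H|/\sqrt{n_b})\le C$.

(b) $H$ is orthogonal to all polynomials of degree at most three.

(c) For each $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$ and $k$, such that $\|H(G)-H(G')\|_2^2\le\epsilon n_b$ whenever $g'_s=\kappa_sg_s+\sqrt{1-\kappa_s^2}\,z_s$ with $\kappa_s\in[1-\eta,1]$ and independent standard Gaussian vectors $z_s$.
\end{lemma}

\begin{proof}
It suffices to take $H=F_b$. Indeed, conditional expectation preserves (a) by Jensen's inequality, and it preserves (b) and (c) because it only deletes Hermite coefficients.

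(a) The Carbery--Wright inequality \cite{cw} states that a nonnegative polynomial $p$ of degree at most $d$ in Gaussian variables, with $\E p=1$, satisfies $\Prob(p\le\epsilon)\le Cd\epsilon^{1/d}$. Let $I\supseteq\mu$ be a union of modes and let $\E_\mu$ average over $G_\mu$. By \eqref{eq:sym}, $e^{h_I}$ has degree $2d_\mu\le4k$ in the at most $2k^2$ entries of $G_\mu$. Using Markov's inequality for the upper tail, we get
\begin{equation}\label{eq:mode}
\E_\mu\exp(c|h_I-\E_\mu h_I|)\le C.
\end{equation}
If a function $Y$ satisfies $\E_\mu e^{t(Y-\E_\mu Y)}\le e^{w_\mu t^2}$ for all $\mu$ and $|t|\le c$, then revealing the modes one by one gives
\begin{equation}\label{eq:azuma}
\E e^{t(Y-\E Y)}\le\exp\Big(t^2\sum_\mu w_\mu\Big),\qquad|t|\le c.
\end{equation}
By \eqref{eq:mode} this applies to $F_b$ with $w_\mu=C$ for $\mu\subseteq b$ and $w_\mu=0$ otherwise. Take $t=\pm c/\sqrt{n_b}$. This also gives $v_k\le Cn$.

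(b) The variables $Y_\mu=\|G_\mu\|_F^2\sim\chi^2_{kd_\mu}$ are independent of each other and of the directions $G_\mu/\sqrt{Y_\mu}$. By \eqref{eq:sym},
\[F_b=\sum_{\mu\subseteq b}\Big(d_\mu\log Y_\mu-\frac{Y_\mu}k\Big)+\text{a function of the directions}.\]
This shows that $v_k\ge cn$. Since $\Cov(\log Y_\mu,Y_\mu)=2$ and $\Var Y_\mu=2kd_\mu$, it also shows that $\E F_bY_\mu=0$.

The function $F_b$ is unchanged when a column or a mode changes sign. This disposes of all monomials of degree one to three, except products of two entries in the same column and mode. Let $x$ be one column of $G_\mu$. The quadratic form of $\E[F_bxx^T]$ is invariant under the orthogonal maps of the mode that commute with $\Lambda$. These form an orthogonal or a unitary group and act transitively on the sphere. The matrix is therefore a multiple of the identity, and its trace is $\E F_bY_\mu/k=0$.

(c) Let $\mathcal N_\mu$ average over the stated perturbation of $G_\mu$ alone. These operators are diagonal in the Hermite basis with eigenvalues in $[0,1]$, so $I-\prod\mathcal N_\mu\preceq\sum(I-\mathcal N_\mu)$. The squared distance in (c) is $2\langle F_b,(I-\prod\mathcal N_\mu)F_b\rangle$. It thus suffices to show that perturbing one mode has uniformly small effect in $L^2$ as $\eta\to0$. This is clear for the quadratic term. The polynomial $p=e^{h_b}/\E_\mu e^{h_b}$ has bounded coefficients, by equivalence of norms in bounded dimension. Hence $p(G_\mu)-p(G'_\mu)\to0$ in probability, uniformly in the other rows. The same holds for $\log p$ by Carbery--Wright, and then in $L^2$ by \eqref{eq:mode}.
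\end{proof}

Every symmetric function of $k$ independent, identically distributed variables satisfies $v_j\le(j/k)v_k$ \cite{hoeffding}, with equality for modular functions. For the log determinant, the first actuators determine much less of the final value.

\begin{lemma}\label{lem:drop}
For $0\le j\le k$,
\[v_j\le c_jv_k,\qquad c_j=\frac{j(j+2)}{k(k+2)}.\]
\end{lemma}

\begin{proof}
Identify the Hermite component of degree $q$ of $F$ isometrically with a symmetric tensor $a_q\in(\mathbb R^n\otimes\mathbb R^k)^{\otimes q}$. Let $\Pi$ be an orthogonal projector of rank $j$ in $\mathbb R^k$. Conditioning on $G\Pi$ acts on $a_q$ as $(I\otimes\Pi)^{\otimes q}$. By \eqref{eq:sym} and Lemma~\ref{lem:basic}(b), for every such $\Pi$,
\[v_j=\sum_{q\ge4}\langle a_q,(I\otimes\Pi)^{\otimes q}a_q\rangle.\]
Average over a uniformly random $\Pi$. Since $\Pi^{\otimes q}\preceq\Pi^{\otimes4}\otimes I$, we get $v_j\le\|\E\Pi^{\otimes4}\|\,v_k$.

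For a unit vector $x$ and $0<j<k$, $|\Pi x|^2$ is $\mathrm{Beta}(j/2,(k-j)/2)$ distributed, so $\E|\Pi x|^4=c_j$. With independent copies $\Pi_1,\dots,\Pi_l$,
\begin{align*}
\|\E\Pi^{\otimes4}\|^l&=\|\E(\Pi_l\cdots\Pi_1)^{\otimes4}\|\le\E\|\Pi_l\cdots\Pi_1\|_F^4\\
&\le k\sum_{i=1}^k\E|\Pi_l\cdots\Pi_1e_i|^4=k^2c_j^l.
\end{align*}
Take $l$th roots and let $l\to\infty$.
\end{proof}

\begin{definition}
A \emph{band sum} is a variable $X=\sum_bX_b$, where $X_b$ depends on the rows in band $b$ of a fixed number of independent standard Gaussian columns, $\E X_b=0$, and $\E\exp(c|X_b|/\sqrt{n_b})\le C$.
\end{definition}

Band sums have variance $O(n)$. They include all bounded linear combinations of the $M_j$, evaluated at possibly different columns. They have Gaussian tails on the scale $\theta$, even after conditioning.

\begin{lemma}\label{lem:tail}
Let $X$ be a band sum of variance $v$. Let $\mathcal G$ be generated by some of its columns, possibly none, with $\E[X_b\mid\mathcal G]=0$ for all $b$. For fixed $y,\epsilon>0$ there is $c>0$ such that w.o.p.
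\begin{align}
\Prob(X\ge\sqrt{2yv\log n}+\epsilon\theta\mid\mathcal G)&\le n^{-y-c},\label{eq:up}\\
\Prob(X\ge\sqrt{2yv\log n}-\epsilon\theta\mid\mathcal G)&\ge n^{-y+c}.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
Let $t=O(\delta)$ be deterministic and put $\Psi(t)=\log\E[e^{tX}\mid\mathcal G]$. Then $e^{\Psi(t)}=\prod_b(1+Z_b)$ with independent $Z_b=\E[e^{tX_b}\mid\mathcal G]-1$, and
\[0\le Z_b\le\E[t^2X_b^2e^{|tX_b|}\mid\mathcal G].\]
The numbers $s_b=|t|\sqrt{n_b}$ tend to zero uniformly, and $\sum s_b^2=O(\log n)$. We have $\E Z_b=t^2\E X_b^2/2+O(s_b^3)$ and $\E Z_b^l=O(s_b^{2l})$ for fixed $l\ge1$. For every fixed integer $q$ of either sign, it follows that $\E(1+Z_b)^q=1+q\E Z_b+O(s_b^4)$. Thus
\[\log\E e^{q\Psi(t)}=qt^2v/2+o(\log n).\]
Markov's inequality with large $|q|$ shows that, for every $\eta'>0$, w.o.p.
\begin{equation}\label{eq:mgf}
|\Psi(t)-t^2v/2|\le\eta'\log n.
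\end{equation}

Let $a$ be the threshold in \eqref{eq:up}. Then $2yv\log n\le(1-c)a^2$, and Chernoff's bound with $t=2y(\log n)/a$ proves \eqref{eq:up}.

If $\sqrt{2yv\log n}\le\epsilon\theta/2$, Chernoff's bound with $t$ a small negative multiple of $\delta$ shows that the probability in \eqref{eq:low} is at least $1/2$. Otherwise $v\ge cn$. Put $a=(1-\eta)\sqrt{2yv\log n}$ and $t=a/v$, with $\eta>0$ so small that $(1-\eta)a$ exceeds the threshold in \eqref{eq:low}. Tilt the conditional law by $e^{tX-\Psi(t)}$. By Chernoff's bound and \eqref{eq:mgf} at $t$ and $(1\pm\eta)t$, the tilted probability of $|X-a|\le\eta a$ is at least $1/2$. The probability in \eqref{eq:low} is therefore at least
\[\tfrac12e^{\Psi(t)-(1+\eta)ta}\ge\tfrac12n^{-y(1-\eta)^2(1+2\eta)-\eta'}.\]
Since $(1-\eta)^2(1+2\eta)<1$, small $\eta'$ gives \eqref{eq:low}.
\end{proof}

In particular, a band sum of variance $o(n)$ satisfies $X\approx0$. Moreover, if $v\le w=\Theta(n)$, then
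\begin{equation}\label{eq:gauss}
\Prob(X\ge\sqrt{2yw\log n})\le n^{-y+o(1)},
\end{equation}
locally uniformly in $y>0$, with equality if $v=w$.

\subsection{The Best Placement}
Put $\Delta=\sqrt{2kv_k\log n}$, which is of order $\theta$.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{as} there is a deterministic $\bar f=\bar f_n$ such that the \emph{gain} $\alpha(S)=(f(S)-\bar f)/\Delta$ satisfies
\[\max_S\alpha(S)\to1,\qquad\min_S\alpha(S)\to-1\]
in probability. For fixed $x\in(0,1)$, the numbers of placements with $\alpha(S)\ge x$ and with $\alpha(S)\le-x$ are both $n^{k(1-x^2)+o(1)}$ w.h.p.
\end{theorem}

The median gain thus tends to zero, as anticipated in the introduction. The proof needs two lemmas. The first separates the bands and the second removes the orthogonality of the columns.

\begin{lemma}\label{lem:split}
There is a deterministic $\bar f$ with $f(S)\approx\bar f+F(\sqrt nU_S)$ for every placement $S$.
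\end{lemma}

\begin{proof}
We first show that, for $W(B)\succ0$ and disjoint $I,J,K$,
\begin{equation}\label{eq:overlap}
0\le(h_{I\cup K}-h_K)-(h_{I\cup J\cup K}-h_{J\cup K})\le\sum_{i\in I,\,j\in J}\gamma_{ij}.
\end{equation}
In the eigenbasis, $W(B)$ is the Gram matrix of the functions $x_i(t)=e^{\lambda_it}\beta_i$ in $L^2(\mathbb R_+;\mathbb C^k)$, where $\beta_i$ is row $i$ of $B$. The two brackets are the log Gram determinants of $(x_i)_{i\in I}$ modulo the spans of $(x_j)_{j\in K}$ and of $(x_j)_{j\in J\cup K}$. This gives the lower bound.

For the upper bound we use the classical all-pass filters
\[(\mathcal T_jx)(t)=x(t)+2\,\mathrm{Re}\,\lambda_j\int_0^\infty e^{\bar\lambda_j\tau}x(t+\tau)\,d\tau.\]
On the whole line their frequency response has modulus one, so they are contractions of $L^2(\mathbb R_+;\mathbb C^k)$. Also
\[\mathcal T_jx_i=\frac{\lambda_i-\lambda_j}{\lambda_i+\bar\lambda_j}\,x_i.\]
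The product $\prod_{j\in J}\mathcal T_j$ maps the second span into the first, and so induces a contraction between the quotient spaces. It multiplies $x_i$ by a scalar of squared modulus $\exp(-\sum_{j\in J}\gamma_{ij})$. Contractions do not increase Gram determinants, which proves \eqref{eq:overlap}.

Let $\mathcal E=\sum_bh_b-h$. For a mode $\mu\subseteq b$, apply \eqref{eq:overlap} with $I=\mu$, $K=b\setminus\mu$ and $J$ the complement of $b$. It shows that $\mathcal E(G)$ varies by at most $\sum_{i\in\mu}\gamma_i$ as a function of $G_\mu$. By Hoeffding's lemma and \eqref{eq:mode}, we can use \eqref{eq:azuma} with
\[\sum_\mu w_\mu\le C\sum_i\min\{1,\gamma_i\}=o(n).\]
Taking $t$ to be a large multiple of $\pm\delta$ gives $\mathcal E(G)\approx\E\mathcal E(G)$.

By the QR factorization we may couple $G=\sqrt nU_SR$ with $R$ independent of $U_S$. The entries of the triangular matrix $R$ are independent, with
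\begin{equation}\label{eq:qr}
nR_{ss}^2\sim\chi^2_{n-s+1},\qquad\sqrt nR_{st}\sim N(0,1)\quad(s<t).
\end{equation}
The event $\|R-I\|\le1/n$ thus has probability at least $n^{-C}$. On it, $W(G)$ lies between $(1\pm1/n)^2W(\sqrt nU_S)$ in the semidefinite order, so $\mathcal E(G)-\mathcal E(\sqrt nU_S)=O(1)$. Conditioning on this event multiplies failure probabilities by at most $n^C$ and leaves the law of $U_S$ unchanged. Hence $\mathcal E(\sqrt nU_S)\approx\E\mathcal E(G)$. Finally, $h(\sqrt nU_S)=f(S)+n\log n$, and the quadratic terms in $F(\sqrt nU_S)$ sum to the constant $-n$.
\end{proof}

\begin{lemma}\label{lem:couple}
Generate $N=o(n)$ columns of $U$, labeled $1,\dots,N$, by applying Gram--Schmidt to independent standard Gaussian vectors $g_1,\dots,g_N$. For every tuple $S$ of $j\le k$ distinct labels, $M_j(\sqrt nU_S)\approx M_j(G_S)$, where $G_S=[g_s]_{s\in S}$.
\end{lemma}

\begin{proof}
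Let $n\Sigma$ be the Gram matrix of $[\sqrt nU_S,G_S]$. It is a function of the $N\times N$ triangular factor $R$, which is independent of $U$ and satisfies \eqref{eq:qr}. For any fixed $\beta$, with probability $1-O(n^{-\beta})$,
\[\Sigma=\begin{bmatrix}I&\Omega+O(\delta)\\\Omega+O(\delta)&I+\Xi\end{bmatrix},\qquad\Xi=O(\delta),\]
where $\Omega=\mathrm{diag}(\sqrt{1-(s-1)/n})_{s\in S}\to I$. Condition on such an $R$. Then $[\sqrt nU_S,G_S]$ has the law of $\sqrt nQ\Sigma^{1/2}$, where $Q$ consists of $2j$ columns of a Haar matrix.

\emph{Reduction to independent rows.} Split the bands into two classes, each with at most $2n/3$ rows. The matrix $\sqrt nQ$ is a Gaussian matrix conditioned to have Gram matrix $nI$. The density of $l$ of its rows at $X$, relative to the standard Gaussian density, is therefore $w_{n-l}(nI-X^TX)/w_n(nI)$; compare \cite{del}. Here $w_m$ is the $2j\times2j$ Wishart density with $m$ degrees of freedom. It is maximized at $(m-2j-1)I$, and by Stirling's formula both its maximum and $w_m(mI)$ are of order $m^{-j(2j+1)/2}$. The ratio is thus bounded for $l\le2n/3$.

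Let $H_b$ be the term of $M_j$ for band $b$. It now suffices to show $\sum_b(H_b(X)-H_b(Y))\approx0$ over either class, when the rows of $[X,Y]$ are independent $N(0,\Sigma)$ vectors.

\emph{The mean.} We have $\E H_b(X)=0$. Let $L_b$ be the density of $Y_b$ relative to the standard Gaussian law. Since $n_b\delta^2\to0$,
\[\|L_b\|_2^2=\det(I-\Xi^2)^{-n_b/2}=1+\tfrac{n_b}2\|\Xi\|_F^2+O(n_b^2\delta^4).\]
The Hermite component of degree two of $L_b$ is the sum of $(x^T\Xi x-\tr\Xi)/2$ over the rows $x$, and has squared norm $n_b\|\Xi\|_F^2/2$. The higher components therefore have norm $O(n_b\delta^2)$. By Lemma~\ref{lem:basic}(a) and (b),
\[\sum_b|\E H_b(Y)|\le C\delta^2\sum_bn_b^{3/2}=o(\theta).\]
By Cauchy--Schwarz, $H_b(Y)$ also satisfies the moment bound (a). After centering, our sum is thus a band sum.

\emph{The variance.} Fix $\epsilon$, take $\eta$ from Lemma~\ref{lem:basic}(c), and put $\kappa=1-\eta/2$. Let $Z=\kappa X+\sqrt{1-\kappa^2}X'$ with $X'$ an independent copy of $X$. The pair $(X,Z)$ is covered by (c). The row covariance of $(Y,Z)$ is within $O(\delta)$ of that of the pair in (c) with correlations $\kappa\Omega$, whose eigenvalues are at least $1-\kappa$. On one band these two laws have relative entropy $O(n_b\delta^2)$, and hence total variation distance $o(1)$. As $\epsilon$ is arbitrary, $(H_b(X)-H_b(Y))/\sqrt{n_b}\to0$ in probability, uniformly in $b$. The exponential moments give convergence in $L^2$. The band sum has variance $o(n)$, and Lemma~\ref{lem:tail} completes the proof.
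\end{proof}

\textit{Proof of Theorem~\ref{th:opt}:}
Lemmas~\ref{lem:split} and~\ref{lem:couple} and \eqref{eq:gauss} give $\Prob(\alpha(S)\ge x)\le n^{-kx^2+o(1)}$ for all $x>0$. Markov's inequality yields the upper bounds on the count and on the maximum.

For the lower bounds, couple $N=\lfloor n/\log n\rfloor$ columns as in Lemma~\ref{lem:couple}. Fix $x\in(0,1)$ and a small $\epsilon>0$. Put $a=x\Delta$ and $q_j=v_j/v_k\le j/k$. Let $\mathcal A_S$ be the event that $F(G_S)\ge a$ and $M_j(G_J)\le(q_j+\epsilon)a$ for all $J\subset S$ with $0<|J|=j<k$.

If the first condition holds and the second fails for some $J$, then
\[(1-\epsilon q_j)F(G_S)+\epsilon M_j(G_J)\ge(1+\epsilon^2)a.\]
The left side has variance at most $(1+\epsilon^2)v_k$, so this has probability at most $n^{-kx^2(1+\epsilon^2)+o(1)}$. Hence $\Prob(\mathcal A_S)=n^{-kx^2+o(1)}$, and the number $Z$ of events $\mathcal A_S$ that occur has mean $n^{k(1-x^2)+o(1)}$.

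Disjoint sets give independent events. If $J=S\cap S'$ has size $0<j<k$, then on $\mathcal A_S\cap\mathcal A_{S'}$,
\[F(G_S)+F(G_{S'})-M_j(G_J)\ge(2-q_j-\epsilon)a.\]
The left side has variance $(2-q_j)v_k$. By \eqref{eq:gauss}, such pairs contribute at most $n^{-j+kx^2(q_j+2\epsilon)+o(1)}$ to $\E Z^2/(\E Z)^2$, which tends to zero for small $\epsilon$. Thus $Z/\E Z\to1$ in probability. The counted placements have gain at least $x-o(1)$ w.h.p., and varying $x$ gives the lower bounds. The same argument applies to $-F$. \hfill$\blacksquare$

\subsection{Greedy Placements}
We now state the main result.

\begin{theorem}\label{th:greedy}
Under Assumption~\ref{as}, the output of any greedy rule with batch size $r$ has gain at most $\rho+o(1)$ w.h.p., where
\[\rho=\sum_{i=1}^{k/r}\sqrt{\frac{r\,(v_{ir}-v_{(i-1)r})}{k\,v_k}}.\]
For $r=1$ there is a greedy rule with gain $\rho-o(1)$ w.h.p. Moreover,
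\[\rho\le\rho_{k,r}:=\frac rk\sum_{i=1}^{k/r}\sqrt{\frac{(2i-1)r+2}{k+2}}.\]
We have $\rho_{k,r}<1$ for $r<k$, and $\rho_{k,r}\to2\sqrt2/3$ as $k/r\to\infty$.
\end{theorem}

A greedy rule inspects the same candidates in every round, which makes the rounds dependent. To handle this, fix disjoint groups $V_1,\dots,V_{k/r}$ of $m=\lfloor n/(k\log n)\rfloor$ nodes each. The \emph{restricted run} of a rule takes its $i$th batch from $V_i$. Generate the columns of $U$ in these groups as in Lemma~\ref{lem:couple}, one group after another.

An \emph{increment for round $i$} is a band sum $X$ in $ir$ columns whose terms have mean zero given the first $(i-1)r$ columns. Let $\hat X$ be its value at the Gaussian columns of the nodes selected in the first $i$ rounds of the restricted run.

\begin{lemma}\label{lem:run}
Let $X$ be an increment for round $i$ and let $\epsilon>0$.

(a) With probability $1-O(n^{-c})$, $\hat X\le\|X\|_2\sqrt{2r\log n}+\epsilon\theta$.

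(b) Suppose $r=1$ and $\phi_i\approx X+Y$, where $Y$ depends only on the current list. Then $\hat X\ge\|X\|_2\sqrt{2\log n}-\epsilon\theta$ w.o.p.

(c) A bound on the gain that holds for the restricted run with probability $1-O(n^{-c})$, uniformly in the groups, holds w.h.p.\ for the unrestricted run.
\end{lemma}

\begin{proof}
The estimates of Lemma~\ref{lem:tail} with $y=r$ hold w.o.p.\ for all possible lists from the first $i-1$ groups. Condition on the Gaussian columns of these groups. They determine the current list and are independent of the Gaussian columns of $V_i$. A union bound over at most $n^r$ batches gives (a). For $r=1$, the probability that no candidate reaches the threshold in \eqref{eq:low} is at most $(1-n^{-1+c})^m$. The selected candidate maximizes $X$ up to an error $\approx0$, which gives (b).

For (c), choose the groups uniformly at random, independently of $U$. Given $U$, with probability at least $((m-r)/n)^k=n^{-o(1)}$ the $i$th batch of the unrestricted run lies in $V_i$ for every $i$. The two runs then coincide, because a maximizer remains a maximizer when other candidates are removed. The unrestricted run therefore violates the bound with probability at most $n^{-c+o(1)}$.
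\end{proof}

\textit{Proof of Theorem~\ref{th:greedy}:}
The increments $D_i=M_{ir}-M_{(i-1)r}$ have variances $\sigma_i^2=v_{ir}-v_{(i-1)r}$. By Lemmas~\ref{lem:split} and~\ref{lem:couple}, the restricted run has $f(S)-\bar f\approx\sum_i\hat D_i$. Parts (a) and (c) of Lemma~\ref{lem:run} give the upper bound $\rho$. For $r=1$, use the scores $\phi_i=M_i(\sqrt n[U_S,U_T])$. By Lemma~\ref{lem:couple}, $\phi_i\approx D_i+M_{i-1}$, so parts (b) and (c) show that $\rho$ is attained.

Next put
\[w_i^2=c_{ir}-c_{(i-1)r}=\frac{r((2i-1)r+2)}{k(k+2)}.\]
By Lemma~\ref{lem:drop}, every partial sum of $\sigma_i^2-v_kw_i^2$ is nonpositive. As $1/w_i$ is positive and decreasing, summation by parts gives $\sum\sigma_i^2/w_i\le v_k\sum w_i$. By Cauchy--Schwarz, $\sum\sigma_i\le\sqrt{v_k}\sum w_i$, which is the inequality $\rho\le\rho_{k,r}$.

The radicands in $\rho_{k,r}$ are distinct and average to one, so $\rho_{k,r}<1$ if there are at least two of them. The limit is $\int_0^1\sqrt{2x}\,dx=2\sqrt2/3$. \hfill$\blacksquare$

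Combining the two theorems gives limits for the three kinds of performance figure reported in \cite{csl}.

\begin{corollary}
Under Assumption~\ref{as}, let $S$ be the output of any greedy rule with batch size $r<k$. Then w.h.p.:
\begin{enumerate}
\item the score $(f(S)-\min f)/(\max f-\min f)$ is at most $(1+\rho_{k,r})/2+o(1)$;
\item at least $n^{k(1-\rho_{k,r}^2)-o(1)}$ placements are better than $S$;
\item the reachable volume of $S$ is a fraction $\exp(-\Theta(\sqrt{n\log n}))$ of the optimal volume.
\end{enumerate}
\end{corollary}

For $r=1$ the ceiling on the score is about $98.6\%$ at $k=7$ and tends to $1/2+\sqrt2/3$, about $97.1\%$. The exponent in the second statement is asymptotic to $k/9$.

\section{Illustrative Examples}
In this section $r=1$. The poles are $-\zeta\pm\mathrm il$ for $l=1,\dots,n/(2\nu)$, each with multiplicity $\nu\le k$, and $0<\zeta=\zeta_n\to0$. Take each mode as a band. Then $\gamma_i=O(\zeta^2)$, so Assumption~\ref{as} holds.

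In the eigenbasis, the rows of $G$ for one pole form a $\nu\times k$ matrix $Z$ of independent standard complex Gaussians. The conjugate pole has rows $\bar Z$. By \eqref{eq:overlap} with $K=\emptyset$,
\begin{equation}\label{eq:osc}
F_b=2\log\det ZZ^*-\tfrac2k\|Z\|_F^2+\text{const}+O(\zeta^2).
\end{equation}
The errors are uniformly $O(\zeta^2)$ and independent across bands. They change the $L^2$ norms below by $o(\sqrt n)$, and we omit them.

\subsection{Simple Poles}
If $\nu=1$, any single actuator almost surely makes the system controllable. The two-stage algorithm of \cite{csl} for the log determinant then simply maximizes $\log\det W_S$ in each round. It attains the limiting ceiling.

\begin{theorem}\label{th:simple}
There is an absolute constant $C_0$ such that, for the systems above with $\nu=1$ and every fixed $k$, this algorithm has gain at least $2\sqrt2/3-C_0/\sqrt k$ w.h.p.
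\end{theorem}

\begin{proof}
Assumption~\ref{as} holds for every budget $q\le k$. Let $F^{(q)}$ be the function $F$ for budget $q$, and let $D^{(q)}_j$ be its $j$th increment. Put $\tau_q=\xi_1+\dots+\xi_q$, where the $\xi_s=|Z_{1s}|^2$ are independent standard exponential variables. By \eqref{eq:osc},
\[q^2F_b^{(q)}=-(\tau_q-q)^2+2q^2\chi(\tau_q/q)+\text{const},\]
where $\chi(y)=\log y-(y-1)+(y-1)^2/2$, so that $\chi'(y)=(y-1)^2/y$.

The $j$th increment of $(\tau_q-q)^2$ is
\[2(\xi_j-1)(\tau_{j-1}-j+1)+(\xi_j-1)^2-1.\]
It has variance $4(j+1)$ and is the same for all $q\ge j$. For the second term we use the Poincar\'e inequality $\Var g(\xi)\le4\E g'(\xi)^2$ for the exponential law \cite{bl}. For $q\ge3$ it bounds the variance of each increment by
\[16\,\E\frac{(\tau_q-q)^4}{\tau_q^2}=\frac{16\,\E(\tau_{q-2}-q)^4}{(q-1)(q-2)}=O(1).\]
For $q\le2$ the variance is also finite. Summing over the $n/2$ bands gives, for large $n$ and with absolute constants,
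\begin{align*}
\|q^2D_j^{(q)}\|_2&=(2\sqrt j+O(1))\sqrt{n/2},\\
\|j^2D_j^{(j)}-k^2D_j^{(k)}\|_2&=O(\sqrt n).
\end{align*}

By Lemmas~\ref{lem:split} and~\ref{lem:couple} for budget $j$, Lemma~\ref{lem:run}(b) applies to $D_j^{(j)}$ in round $j$. Apply Lemma~\ref{lem:run}(a) to $j^2D_j^{(j)}-k^2D_j^{(k)}$ and subtract. With probability $1-O(n^{-c})$,
\[k^2\hat D_j^{(k)}\ge(2\sqrt j-O(1))\,\theta.\]
The gain of the restricted run is therefore, for large $k$, at least
\[\frac{\frac43k^{3/2}-O(k)}{\sqrt{2k^3+O(k^{5/2})}}=\frac{2\sqrt2}3-O(k^{-1/2}).\]
Lemma~\ref{lem:run}(c) transfers this to the unrestricted run. Bounded $k$ is covered by Theorem~\ref{th:opt} after enlarging $C_0$.
\end{proof}

\subsection{Repeated Poles}
Theorem~\ref{th:simple} might suggest that greedy rules always capture most of the possible gain. This fails when the budget is only just sufficient for controllability.

\begin{theorem}
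For the systems above with $\nu=k$, the best gain of a greedy rule with batch size one converges, as $n\to\infty$, to
\[\frac{\sum_{i=1}^k\sqrt{a_i}}{\sqrt{k\sum_{i=1}^ka_i}},\qquad a_i=\sum_{l\ge i}\frac1{l^2}-\frac1k.\]
As $k\to\infty$, this is $(1+o(1))\,\pi/(2\sqrt{\log k})$.
\end{theorem}

\begin{proof}
Now $Z=[z_1,\dots,z_k]$ is square, and $\det ZZ^*=\prod_jt_j$, where $t_j$ is the squared distance from $z_j$ to the span of the earlier columns. Given these columns, $(t_j,|z_j|^2)$ has the law of $(\tau_i,\tau_k)$ with $i=k-j+1$. By \eqref{eq:osc}, the $j$th increment of $F_b$ is thus $2(\log t_j-|z_j|^2/k)$ minus its mean. Since $\Var\log\tau_i=\sum_{l\ge i}l^{-2}$, $\Cov(\log\tau_i,\tau_k)=1$ and $\Var\tau_k=k$, its variance is $4a_i$. Theorem~\ref{th:greedy} gives the formula.

We have $0\le a_i-(1/i-1/k)\le1/i^2$. Hence $\sum a_i=\log k+O(1)$ and
\[\frac1{\sqrt k}\sum_{i=1}^k\sqrt{a_i}\to\int_0^1\sqrt{1/x-1}\,dx=\frac\pi2.\]
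\end{proof}

\section{Conclusion}
For random normal systems with weakly overlapping bands of poles and a fixed budget $k\ge2$, we determined the asymptotic log determinant of the best placement and of the best one-at-a-time greedy rule. The gap between them never closes. As the budget grows, the greedy share of the possible gain is at most $2\sqrt2/3$, the algorithm of \cite{csl} attains this value on one family of oscillators, and the share tends to zero on another. The results carry over to sensor placement by duality.

These are limits of greedy rules and not complexity bounds, since exhaustive search takes polynomial time for fixed $k$. They do not cover budgets proportional to $n$, or strongly overlapping spectra such as poles drawn independently from a fixed density. In particular, they make no prediction for the 25-state experiment in \cite{csl}. Lemma~\ref{lem:drop} uses no overlap condition, which suggests asking whether the ceiling holds for all stable normal systems.

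\begin{thebibliography}{99}
\bibitem{am} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2(1):77--101, 2019.

\bibitem{bcs} E.~Balkanski, J.~Chatzitheodorou, and F.~Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

\bibitem{bdn} S.~Bhamidi, P.~S. Dey, and A.~B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. \emph{Probability Theory and Related Fields}, 168:919--983, 2017.

\bibitem{bgg} S.~Bhamidi, D.~Gamarnik, and S.~Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.

\bibitem{bl} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields}, 107:383--400, 1997.

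\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem{csl} F.~L. Cortesi, T.~H. Summers, and J.~Lygeros. Submodularity of energy related controllability metrics. arXiv:1403.6351, 2014.

\bibitem{del} P.~Diaconis, M.~L. Eaton, and S.~L. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. \emph{Scandinavian Journal of Statistics}, 19:289--315, 1992.

\bibitem{gl} D.~Gamarnik and Q.~Li. Finding a large submatrix of a Gaussian random matrix. \emph{Annals of Statistics}, 46(6A):2511--2561, 2018.

\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem{nwf} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions. \emph{Mathematical Programming}, 14:265--294, 1978.

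\bibitem{olshevsky} A.~Olshevsky. On (non)supermodularity of average control energy. arXiv:1609.08706, 2016.

\bibitem{scl} T.~H. Summers, F.~L. Cortesi, and J.~Lygeros. On submodularity and controllability in complex dynamical networks. \emph{IEEE Transactions on Control of Network Systems}, 3(1):91--101, 2016.

\bibitem{sk} T.~Summers and M.~Kamgarpour. Performance guarantees for greedy maximization of non-submodular controllability metrics. arXiv:1712.04122, 2017.

\bibitem{tzoumas} V.~Tzoumas, M.~A. Rahimian, G.~J. Pappas, and A.~Jadbabaie. Minimal actuator placement with bounds on control effort. arXiv:1409.3289, 2014.
\end{thebibliography}
\end{document}
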